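# The Optimal Iterated-Logarithm Constant for Predicting Noisy Individual Sequences Under the Absolute Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual binary sequence is to be predicted, under the absolute loss and in competition with $N$ experts, from its past as seen through a known symmetric memoryless channel. Weissman and Merhav showed that the regret can be kept within $O(\sqrt{n\ln\ln n})$ almost surely. It is shown that this order cannot be improved. The optimal constant for the worst class of $N$ experts is identified as the best constant $K_N$ in a stopping-time inequality that does not involve the channel. The unit is $\sigma\sqrt{2n\ln\ln n}$, where $\sigma^2$ is an effective noise variance, assumed positive and finite. We prove that $K_2=1/2$, that $K_3>0.51$, and that $\lim_N K_N$ lies between $0.5443$ and $0.5541$. The trade-off between almost-sure and expected regret on this scale is also characterized. In particular, against the two constant experts, every predictor with worst-case expected regret $O(\sqrt n)$ has almost-sure constant at least $1$, twice the optimum.

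## 1 Introduction

Suppose that an arbitrary binary sequence $x_1,x_2,\ldots$ passes through a noisy channel. At time $t$, having seen the outputs $y_1,\ldots,y_{t-1}$, a predictor announces $P_t\in[0,1]$ and is charged $|x_t-P_t|$. Its regret $R(n)$ is its total charge up to time $n$, minus that of the best of $N$ experts who see the same outputs. Because of the noise, the regret is random even when the sequence is fixed.

Weissman and Merhav [16] bounded this regret in expectation, in the large deviations sense, and almost surely. For the binary symmetric channel (BSC) with crossover probability $p$, their Corollary 14 gives a predictor such that, for every sequence,
$$\limsup_{n\to\infty}\frac{R(n)}{\sqrt{n\ln\ln n}}\le\frac{4\sqrt2}{1-2p}\qquad\text{a.s.}\tag{1}$$
The expected regret of the same predictor is only $O(\sqrt n)$. The iterated logarithm enters through the error in estimating the losses, and [16] gives no matching lower bound. The purpose of this paper is to determine how far (1) can be improved.

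The natural unit is $\sigma\sqrt{2n\ln\ln n}$, where $\sigma^2=4p(1-p)/(1-2p)^2$ for the BSC. In this unit the constant in (1) is $2/\sqrt{p(1-p)}\ge4$, and a more careful use of the martingale law of the iterated logarithm reduces it to $1$. We show that $1$ is the limit for all predictors whose expected regret has the optimal order. Other predictors do better, because a predictor can influence the variance of its own estimation error. The optimal constant is $1/2$ for two experts, strictly larger for three, and below $0.5541$ for every finite class. It therefore depends on $N$, although the usual cost $\sqrt{n\ln N}$ of the class is negligible on this scale.

Later work on noisy prediction treats finite-state comparison classes [17], the dependence of the expected regret on the noise [5], [13], and the realizable case [19]. Iterated logarithms have been studied for randomized choices of an expert [4], [10] and for mixture strategies in betting [1]. We know of no earlier lower bound or optimal constant for (1). For curved losses, second-order regret bounds [12] are known to cancel martingale fluctuations [11], [18]. That mechanism needs curvature, and Corollary 11 below shows that no algorithm with an $O(\sqrt n)$ expected regret bound can be optimal here.

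Several ideas are borrowed. Biasing loss estimates to control deviations goes back to [2]. The passage from a martingale inequality to a predictor follows the Burkholder method of Foster, Rakhlin and Sridharan [7], and our concavity argument is the splitting construction of Aumann and Maschler [3]. The closest result in spirit is that of Harvey, Liaw, Perkins and Randhawa [10]. They identify the noise-free anytime regret of two experts, on the scale $\sqrt n$, with the constant in a stopping-time inequality of Davis [6]. A conflict between expected regret and tail risk is known for stochastic bandits [14].

Section 2 characterizes the optimal constant and its trade-off with the expected regret. Section 3 evaluates or bounds these quantities and gives an explicit predictor. Section 4 returns to the two noise models of [16] and to the question of twofold universality.

## 2 Main Results for the General Case

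The channel is memoryless, with output laws $W_0,W_1$ on any measurable space. Write $s_t=2x_t-1$, $\nu=(W_0+W_1)/2$ and $\ell=dW_1/d\nu-1$. Then $|\ell|\le1$, and $y_t$ has law $(1+s_t\ell)\nu$. Throughout, we assume that the channel is *symmetric*, meaning that $\ell$ and $-\ell$ have the same law under $\nu$. We also assume that
$$0<\rho\overset{\rm def}{=}\int\ell^2\,d\nu<1,$$
which excludes only useless and noiseless channels.

Put $z_t=\ell(y_t)/\rho$ and $\xi_t=z_t-s_t$. Since $\int\ell\,d\nu=\int\ell^3\,d\nu=0$, we have for either value of $x_t$
$$|z_t|\le1/\rho,\qquad E\xi_t=0,\qquad E\xi_t^2=\sigma^2\overset{\rm def}{=}1/\rho-1.\tag{2}$$
Let
$$\kappa_n=\sigma\sqrt{2\ln\ln\max(n,16)},\qquad \varphi(n)=\kappa_n\sqrt n .$$

As in [16], a predictor or an expert is a sequence of measurable functions of $y^{t-1}$ with values in $[0,1]$. No horizon is given. For a predictor $P$ and a class $\mathcal F=\{F^1,\ldots,F^N\}$, let $d_{i,t}=F^i_t-P_t$ and
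$$R_i(n)=\sum_{t\le n}d_{i,t}s_t,\qquad Z_i(n)=\sum_{t\le n}d_{i,t}z_t,\qquad V_i(n)=\sum_{t\le n}d_{i,t}^2 .$$
Because $|x_t-P_t|-|x_t-F^i_t|=d_{i,t}s_t$, the regret is $R(n)=\max_iR_i(n)$.

The *almost-sure constant* $\alpha(P,\mathcal F)$ is the least $a\in[0,\infty]$ such that, for every $x\in\{0,1\}^\infty$, we have $\limsup_n R(n)/\varphi(n)\le a$ almost surely. The *mean constant* is
$$\beta(P,\mathcal F)=\limsup_{n\to\infty}\ \max_{x^n}\ \max_i\ \frac{ER_i(n)}{\varphi(n)} .$$
It measures the worst-case relative expected loss of [16] on the same scale.

### A. Disclosure Trees

A *disclosure tree* for $N$ experts consists of the following.

- A finite rooted tree, in which each node $v$ has a duration $h_v\ge0$ and an advice vector $f_v\in[0,1]^N$.
- A random triple $(\Lambda,I,J)$ with any joint law, where $\Lambda$ is a leaf, $I\in\{1,\ldots,N\}$ and $J\in\{0,1\}$.

A node is *visited* if it lies on the path from the root to $\Lambda$. Nodes visited with probability zero are discarded. We write $E[\,\cdot\,|v]$ for expectation given that $v$ is visited, and define
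$$u_v=E[f_v(I)|v],\qquad d_v=f_v(I)-u_v,\qquad \tau=\sum_{v\text{ visited}}h_v,\qquad V=\sum_{v\text{ visited}}h_vd_v^2 .$$
In words, the path gradually discloses information about a hidden expert $I$ and stops at time $\tau$. The quantity $V$ is the accumulated squared error in guessing that expert's advice. Let
$$K_N=\sup\frac{E\sqrt V}{E\sqrt\tau},\tag{3}$$
where the supremum is over all disclosure trees with $E\sqrt\tau>0$.

**Theorem 1** *Let $N\ge2$.*

1. *For every class $\mathcal F$ of $N$ experts there is a predictor $P$, depending on the channel, with $\alpha(P,\mathcal F)\le K_N$.*
2. *For every $a<K_N$ there are a class of $N$ experts and a probability law on $\{0,1\}^\infty$ with the following property. For every predictor and almost every $x$ under this law, $\limsup_nR(n)/\varphi(n)>a$ almost surely.*

The flag $J$ allows the two criteria to be treated together. Call $(a,b)\in[0,\infty)^2$ *$N$-admissible* if every disclosure tree for $N$ experts satisfies
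$$E\big[J\sqrt V\big]\le E\big[(aJ+b(1-J))\sqrt\tau\big].\tag{4}$$

**Theorem 2** *Let $N\ge2$ and $a,b\in[0,\infty)$. The pair $(a,b)$ is $N$-admissible if and only if every class $\mathcal F$ of $N$ experts has a predictor $P$ with $\alpha(P,\mathcal F)\le a$ and $\beta(P,\mathcal F)\le b$.*

The next two subsections prove both theorems.

### B. A Predictor for Every Admissible Pair

We use two lemmas, which are proved in Appendix A. The first bounds the estimation error.

**Lemma 3** *For every predictor, every $x$ and every $i$, we have $ER_i(n)=EZ_i(n)$ and*
$$|R_i(n)-Z_i(n)|\le\kappa_n\sqrt{V_i(n)}+o(\varphi(n))\qquad\text{a.s.}$$

It is therefore enough to control the observable quantity $Z_i(n)+\kappa_n\sqrt{V_i(n)}$. Fix an admissible pair and put $c_1=a$, $c_0=b$. For a law $w$ on $\{1,\ldots,N\}\times\{0,1\}$, a vector $A\in[0,\infty)^N$ and $\theta\ge0$, define
$$U(w,A,\theta)=\sup E\Big[J\sqrt{A_I+V}-c_J\sqrt{\theta+\tau}\Big].$$
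The supremum is over disclosure trees in which $(I,J)$ has law $w$.

**Lemma 4**

1. *$E_w[J\sqrt{A_I}-c_J\sqrt\theta]\le U(w,A,\theta)\le\max_i\sqrt{A_i}$.*
2. *$U$ is concave in $w$.*
3. *Let $h\ge0$, $f\in[0,1]^N$, $u=E_wf(I)$ and $A'_i=A_i+h(f(i)-u)^2$. Then $U(w,A',\theta+h)\le U(w,A,\theta)$.*
4. *If $r,r'\ge0$, and $A_i\ge r$ and $A'_i\le A_i+r'$ for all $i$, then $U(w,A',\theta)\le U(w,A,\theta)+\sqrt{r+r'}-\sqrt r$.*

*Proof of the direct parts of Theorems 1 and 2:* Let $H$ denote Shannon entropy in nats. For $t\ge0$, put
$$A_i(t)=t+\sum_{r\le t}\kappa_r^2d_{i,r}^2,\qquad\theta_t=\sum_{r\le t}\kappa_r^2,$$
$$\Psi_t(w)=E_wZ_I(t)+U(w,A(t),\theta_t)+\sqrt{t+1}\,H(w).$$

A bounded concave function on a simplex agrees with its upper semicontinuous hull in the relative interior, and $H$ has infinite inward slope at the boundary. Hence $\Psi_t$ attains its maximum at an interior point $w_t$. By Pinsker's inequality, $H$ is $1$-strongly concave in the $\ell_1$ norm, so
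$$\Psi_t(w)\le\Psi_t(w_t)-\tfrac12\sqrt{t+1}\,\|w-w_t\|_1^2.\tag{5}$$
By (5) and item 4 of Lemma 4, $w_t$ is unique and depends continuously on $(Z(t),A(t))$. The predictor is
$$P_t=E_{w_{t-1}}F^I_t .$$

Fix $t\ge1$, and write $\Delta=\|w_t-w_{t-1}\|_1$ and $u=E_{w_t}F_t^I$. Then $|u-P_t|\le\Delta$, which gives
$$E_{w_t}[d_{I,t}]\,z_t\le\Delta/\rho,\qquad A_i(t)\le\big[A_i(t-1)+\kappa_t^2(F^i_t-u)^2\big]+1+2\kappa_t^2\Delta .$$
The bracket is at least $t-1$. Items 4 and 3 of Lemma 4 now yield
$$\begin{aligned}U(w_t,A(t),\theta_t)-U(w_t,A(t-1),\theta_{t-1})&\le\sqrt{t+2\kappa_t^2\Delta}-\sqrt{t-1}\\&\le\sqrt t-\sqrt{t-1}+\kappa_t^2\Delta/\sqrt t .\end{aligned}$$

Let $C_0=1/\rho+\sup_t\kappa_t^2/\sqrt t$, which is finite. Using (5) at time $t-1$, we obtain
$$\begin{aligned}\Psi_t(w_t)-\Psi_{t-1}(w_{t-1})\le{}& C_0\Delta-\tfrac12\sqrt t\,\Delta^2+\big(\sqrt t-\sqrt{t-1}\big)\\&+\big(\sqrt{t+1}-\sqrt t\big)\ln(2N).\end{aligned}\tag{6}$$
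The first two terms on the right total at most $C_0^2/(2\sqrt t)$. Since $\Psi_0(w_0)=\ln(2N)$, summation gives $\Psi_n(w_n)\le C\sqrt n$ for all $n\ge1$ and all observations, with a constant $C$.

Evaluate $\Psi_n$ at the point masses on $(i,1)$ and $(i,0)$. Item 1 of Lemma 4 and $\theta_n\le\varphi(n)^2$ give
$$Z_i(n)+\sqrt{A_i(n)}\le a\varphi(n)+C\sqrt n,\qquad Z_i(n)\le b\varphi(n)+C\sqrt n.\tag{7}$$
Because $\kappa_n$ is nondecreasing and slowly varying,
$$\kappa_n^2V_i(n)\le A_i(n)+\sum_{t\le n}(\kappa_n^2-\kappa_t^2)=A_i(n)+o(\varphi(n)^2).$$
Together with (7) and Lemma 3, this proves $\alpha(P,\mathcal F)\le a$ and $\beta(P,\mathcal F)\le b$. Item 1 of Theorem 1 follows because $(K_N,K_N)$ is admissible. $\square$

### C. The Lower Bound

Fix $a,b\ge0$ and a tree that violates (4). Choose $\lambda\in(0,1)$ and $a'>a$ such that
$$g\overset{\rm def}{=}E\big[\lambda J\sqrt V-(a'J+b(1-J))\sqrt\tau\big]>0.\tag{8}$$
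We shall replay the tree on longer and longer epochs, with a slight bias in the clean bits that favors the hidden expert. An atypical stretch of noise can conceal this bias from the predictor. The bias is chosen so that such concealment happens infinitely often.

**The biases.** For a visited node $v$, let
$$\delta_v=\lambda Jd_v/\sqrt V,\qquad m_v=E[\delta_v|v],\qquad\mu_v=\delta_v-m_v,$$
with $\delta_v=0$ if $V=0$. These quantities take finitely many values. Since $E[\mu_v|v]=E[d_v|v]=0$, sums over the visited nodes satisfy
$$\sum h_v\delta_v^2\le\lambda^2,\tag{9}$$
$$E\sum h_vf_v(I)\mu_v=E\sum h_vd_v\mu_v=E\sum h_vd_v\delta_v=\lambda E[J\sqrt V].\tag{10}$$

**The source.** Let $T_j=(j!)^2$ and $\varepsilon_j=\varphi(T_j)/T_j$. Fix an integer $D$ that exceeds the total duration of all nodes by at least one, and a sufficiently large $j_0$. Divide time into consecutive epochs $j=j_0,j_0+1,\ldots$ of lengths $DT_j$, and let $t_j$ be the number of rounds before epoch $j$. Give the nodes distinct binary names of equal length.

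In epoch $j$, draw an independent copy $(\Lambda_j,I_j,J_j)$ of the triple, and let $\tau_j$ be the corresponding value of $\tau$. For each visited node $v$ in turn, the source emits two segments:

- a *header*, which is the name of $v$ with each bit repeated $\lceil T_j^{1/4}\rceil$ times;
- a *block* of $\lfloor h_vT_j\rfloor$ independent bits whose signs $s_t$ have mean $\varepsilon_j\mu_v$.

Let $n_j$ be the time at which the last block ends. The rest of the epoch is filled with fair bits.

**The experts.** The experts decode each bit of a name by the sign of the sum of the corresponding $z_t$. Having decoded $v$, expert $i$ predicts $f_v(i)$ for $\lfloor h_vT_j\rfloor$ rounds and then reads the next header. They predict $0$ during headers. They also predict $0$ for the rest of the epoch after the block of a leaf, or after a name that does not continue the decoded path.

By Hoeffding's inequality, a decoding error in epoch $j$ has probability $O(\exp(-cT_j^{1/4}))$ for some $c>0$. The proof uses only that, outside this event, expert $i$ predicts $f_v(i)$ in the block of $v$. In particular, *for a one-node tree the experts may be taken to be constants.*

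**The concealing law.** In the rest of this subsection, $\Pr$ is the joint law of the triples, the source and the channel outputs. Let $\mathcal H_j$ be generated by $x^{t_j}$, $y^{t_j}$ and the triples of the earlier epochs.

Let $\pi$ be the joint law of a fair sign $s$ and its output $y$, and put $\xi=\ell(y)/\rho-s$. Then
$$E_\pi[\xi|s]=0,\qquad E_\pi[s|y]=\ell(y),\qquad E_\pi[\xi|y]=\sigma^2\ell(y).\tag{11}$$
Given the triple, the pairs $(s_t,y_t)$ in the block of $v$ are independent with law $(1+\varepsilon_j\mu_vs)\pi$. Define $Q_j$ by replacing this law, in epoch $j$ only, with
$$\big(1+\varepsilon_j\mu_vs-\varepsilon_j\delta_v\xi/\sigma^2\big)\,\pi.\tag{12}$$
For large $j_0$ this is a probability law with density at least $1/2$.

By (11), the mean of $s$ under (12) is still $\varepsilon_j\mu_v$. The law of $y$ is $(1-\varepsilon_jm_v\ell)\nu$, which depends only on the node. Note also that $Q_j$ and $\Pr$ agree on $\{J_j=0\}$.

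Fix any predictor, and let
$$X_j=\frac{R_{I_j}(n_j)-R_{I_j}(t_j)}{\varphi(T_j)},\qquad\Gamma_j=\ln\frac{dQ_j}{d\Pr}.$$
Below, "uniformly" means that the error is bounded by a deterministic sequence tending to zero. The following estimates are proved in Appendix B.

**Lemma 5**

1. *$\varphi(n_j)/\varphi(T_j)-\sqrt{\tau_j}\to0$ uniformly.*
2. *$\max_i|R_i(t_j)|/\varphi(T_j)\to0$ almost surely and in $L^2$ under $\Pr$.*
3. *$E[X_j^2|\mathcal H_j]$ and $E_{Q_j}[X_j^2|\mathcal H_j]$ are bounded by a constant.*

The next lemma says that concealment is effective and not too improbable.

**Lemma 6** *Uniformly,*
$$E_{Q_j}[X_j|\mathcal H_j]\to\lambda E[J\sqrt V],\qquad Q_j(\Gamma_j>\lambda\ln\ln T_j\,|\,\mathcal H_j)\to0 .$$

*Proof:* Condition on $\mathcal H_j$, work under $Q_j$, and drop the index $j$.

Fix a node $v$. If it is visited, its block occupies a fixed set of rounds; let $t$ be one of them. The conditional law of $y^{t-1}$ is the same for all triples that visit $v$. Given such a triple, $s_t$ is independent of $y^{t-1}$ and has mean $\varepsilon\mu_v$. Hence
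$$E_Q[P_ts_t|v]=E_Q[P_t|v]\cdot\varepsilon E[\mu_v|v]=0 .$$
By (10), the sum of $F^I_ts_t$ over all blocks has mean $\varepsilon T\lambda E[J\sqrt V]+O(1)$. The error term accounts for rounding and decoding errors. The headers contribute $O(T^{1/4})$ to the regret. Division by $\varphi(T)=\varepsilon T$ proves the first claim.

Now condition on the triple as well. Then $\Gamma$ is a sum, over the rounds in the blocks, of independent terms $\ln(1+\eta_t)$, where
$$\eta_t=-\frac{\varepsilon\delta_v\xi_t}{\sigma^2(1+\varepsilon\mu_vs_t)}=O(\varepsilon).$$
Under $\Pr$, equation (2) gives $E\eta_t=0$ and $E\eta_t^2=\varepsilon^2\delta_v^2/\sigma^2+O(\varepsilon^3)$. Therefore
$$E_Q\ln(1+\eta_t)=E\big[(1+\eta_t)\ln(1+\eta_t)\big]=\frac{\varepsilon^2\delta_v^2}{2\sigma^2}+O(\varepsilon^3).$$
We have $T\varepsilon^2=2\sigma^2\ln\ln T$. By (9), $\Gamma$ has mean at most $\lambda^2\ln\ln T+o(1)$, and its variance is $O(\ln\ln T)$. Since $\lambda^2<\lambda$, Chebyshev's inequality proves the second claim. $\square$

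**Proposition 7** *Suppose that the predictor satisfies*
$$\limsup_{j\to\infty}E\big[(1-J_j)(X_j-b\sqrt{\tau_j})\big]\le0.\tag{13}$$
*Then $\limsup_nR(n)/\varphi(n)\ge a'$ with positive probability. If $J\equiv1$, this holds with probability one for every predictor.*

*Proof:* The laws $Q_j$ and $\Pr$ agree on $\{J_j=0\}$. Hence Lemma 6, (13) and (8) give
$$E_{Q_j}\big[J_j(X_j-a'\sqrt{\tau_j})\big]\ge g-o(1).$$
Let $B_j=\{X_j>a'\sqrt{\tau_j}+g/2\}$, which belongs to $\mathcal H_{j+1}$. The integrand above is at most $g/2+|X_j|1_{B_j}$. By Cauchy–Schwarz and item 3 of Lemma 5, there is $q>0$ with $Q_j(B_j)\ge3q$ for all large $j$.

The two laws also agree on $\mathcal H_j$. Thus the event $G_j=\{Q_j(B_j|\mathcal H_j)\ge2q\}$ has $\Pr(G_j)\ge q$. Put $\omega_j=(\ln T_j)^{-\lambda}$. For large $j$, Lemma 6 gives
$$\Pr(B_j|\mathcal H_j)=E_{Q_j}[e^{-\Gamma_j}1_{B_j}|\mathcal H_j]\ge\omega_j\big(Q_j(B_j|\mathcal H_j)-q\big)_+\ge q\,\omega_j1_{G_j}.\tag{14}$$

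Since $\ln T_j\le2j\ln j$ and $\lambda<1$, we have $\sum_j\omega_j=\infty$. The averages
$$\frac{\sum_{j\le k}\omega_j1_{G_j}}{\sum_{j\le k}\omega_j}$$
lie in $[0,1]$ and have mean at least $q-o(1)$. By the reverse Fatou lemma, their upper limit is positive with probability at least $q$. On that event, (14) gives $\sum_j\Pr(B_j|\mathcal H_j)=\infty$.

Lévy's conditional Borel–Cantelli lemma [9] states that, almost surely on the event where this sum diverges, infinitely many $B_j$ occur. By items 1 and 2 of Lemma 5, for all large $j$ at which $B_j$ occurs,
$$R(n_j)\ge\varphi(T_j)\big(a'\sqrt{\tau_j}+g/2-o(1)\big)\ge a'\varphi(n_j).$$

If $J\equiv1$, then (13) holds trivially, and the first paragraph of the proof applies conditionally on $\mathcal H_j$. Hence $\Pr(G_j)=1$ for large $j$, and the sum diverges almost surely. $\square$

*Proof of the converse parts of Theorems 1 and 2:* If $0\le a<K_N$, some tree with $J\equiv1$ violates (4). Proposition 7 and Fubini's theorem give item 2 of Theorem 1.

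Now let $(a,b)$ be inadmissible, take the class constructed above, and suppose that $\beta(P,\mathcal F)\le b$. Given $x$ and all the triples, $I_j$ and $n_j$ are fixed, and $y$ is the channel output of $x$. So the conditional mean of $R_{I_j}(n_j)$ is at most $(b+o(1))\varphi(n_j)$, uniformly. With Lemma 5, this gives (13). Proposition 7 and Fubini's theorem then show that $\alpha(P,\mathcal F)\ge a'>a$. $\square$

## 3 The Value of the Constant

It is convenient to lay the visited nodes end to end on the interval $(0,\tau]$. Write $u(t)$ and $d(t)$ for the values of $u_v$ and $d_v$ at the node in force at time $t$. Then $V=\int_0^\tau d(t)^2\,dt$.

Each node, when visited, occupies a deterministic interval. In an expression $E\int_0^\tau(\cdot)\,dt$, we may therefore replace the integrand by its conditional mean given the current node. Outcomes with $\tau=0$ contribute nothing below.

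### A. Two Experts

**Theorem 8** *$K_2=1/2$.*

*Proof:* A single node of positive duration, with advice $(1,0)$ and uniform $I$, gives $K_2\ge1/2$.

For the upper bound, take any tree. Let $\zeta=1$ if $I=1$ and $\zeta=-1$ if $I=2$, and let $m(t)$ be the conditional mean of $\zeta$ given the current node. Put
$$M_1(t)=\int_0^tm,\qquad M_2(t)=\int_0^tm^2,\qquad\bar m(t)=M_1(t)/t .$$
Since $|d(t)|\le|\zeta-m(t)|/2$, we have $4V\le\tau+M_2(\tau)-2\zeta M_1(\tau)$. Concavity of the square root gives
$$2\sqrt V\le\sqrt\tau+\frac{M_2(\tau)}{2\sqrt\tau}-\zeta\,\frac{M_1(\tau)}{\sqrt\tau}.\tag{15}$$

The derivative of $M_1(t)/\sqrt t$ is $(m-\bar m/2)/\sqrt t$, which is determined by $t$ and the current node. Hence
$$E\Big[\zeta\,\frac{M_1(\tau)}{\sqrt\tau}\Big]=E\int_0^\tau\frac{m^2-m\bar m/2}{\sqrt t}\,dt .$$
Since $M_2(t)\ge t\bar m(t)^2$, the derivative of $M_2(t)/(2\sqrt t)$ is at most $(m^2/2-\bar m^2/4)/\sqrt t$. Substituting both facts in (15), we find
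$$2E\sqrt V\le E\sqrt\tau-E\int_0^\tau\frac{m^2+(m-\bar m)^2}{4\sqrt t}\,dt\le E\sqrt\tau.\qquad\square$$

### B. Three or More Experts

If $\tau$ is constant, then $E\sqrt V\le\sqrt{EV}\le\sqrt\tau/2$ for every $N$. Any excess over $1/2$ must therefore come from random stopping. Define
$$K^*=0.7\sqrt{\tfrac12\ln3.5}=0.5540\ldots,\qquad\gamma=\frac{0.7}{2K^*}=\frac1{\sqrt{2\ln3.5}} .$$

**Theorem 9** *The sequence $K_N$ is nondecreasing, and*
$$K_3\ge\frac{2(1+\sqrt{19})}{21}>0.51,\qquad\frac{N-1}{N+1}\sqrt{\frac8{27}}\le K_N\le K^* .$$
*In particular, $0.5443<\lim_NK_N<0.5541$. Moreover, for every finite class, the predictor*
$$P_t=\frac{\sum_iF^i_t\,e^{S_i(t-1)/\sqrt t}}{\sum_ie^{S_i(t-1)/\sqrt t}},\qquad S_i(t)=\sum_{r\le t}F^i_r\tilde z_r,\qquad\tilde z_r=z_r-\frac{\gamma\kappa_r}{\sqrt r}(2P_r-1)\tag{16}$$
*satisfies $\alpha(P,\mathcal F)\le K^*$.*

The predictor (16) is exponential weighting in which each observation is shifted slightly against the prediction just made. Its guarantee is within $1.8\%$ of the best constant valid for all finite classes. Both upper bounds rest on the following lemma, proved in Appendix C.

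**Lemma 10** *Let $u,f:(0,\tau]\to[0,1]$ be measurable and let $d=f-u$. Then*
$$\Big(\int_0^\tau d^2\,dt\Big)^{1/2}+\gamma\int_0^\tau\frac{d\,(2u-1)}{\sqrt t}\,dt\le K^*\sqrt\tau .$$

*Proof of Theorem 9:* Monotonicity follows by adding an expert that is never the hidden one.

For $N=3$, let $I$ be uniform. The root has duration $1$ and advice $(1,0,0)$. If $I=1$, the path stops, that is, it moves to a leaf of duration zero. Otherwise it moves to a leaf of duration $8$ with advice $(0,1,0)$. Thus $(\tau,V)=(1,4/9)$ with probability $1/3$, and $(\tau,V)=(9,19/9)$ with probability $2/3$. This gives $E\sqrt V=2(1+\sqrt{19})/9$ and $E\sqrt\tau=7/3$.

For general $N$, put $r_0=0$ and $r_k=(9/4)^k$ for $k\ge1$. Let $\Pr(I=k\,|\,I\ge k)=1/3$ for $k<N$. Take a chain of $N-1$ nodes, in which node $k$ occupies $(r_{k-1},r_k]$ and has the $k$-th unit vector as its advice. The path stops after node $\min(I,N-1)$. At each node of the chain, $u_v=1/3$. If $I=k<N$, then $\tau=r_k$ and
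$$V=\tfrac19r_{k-1}+\tfrac49(r_k-r_{k-1})\ge\tfrac8{27}r_k,\qquad\Pr(I=k)\sqrt{r_k}=\tfrac12 .$$
Also, $\Pr(I=N)\sqrt{r_{N-1}}=1$. Hence $E\sqrt\tau=(N+1)/2$ and $E\sqrt V\ge\sqrt{8/27}\,(N-1)/2$.

In any tree, the second integral in Lemma 10 has mean zero, because $E[d_v|v]=0$. Thus $K_N\le K^*$.

It remains to analyze (16). The $\tilde z_t$ are bounded, so exponential weighting gives $\sum_{t\le n}d_{i,t}\tilde z_t\le C\sqrt n$. This is the computation (6) with $U$ and $J$ omitted and $\tilde z_t$ in place of $z_t$. Consequently,
$$Z_i(n)\le C\sqrt n+\gamma\sum_{t\le n}\frac{\kappa_t}{\sqrt t}\,d_{i,t}(2P_t-1).$$
Replace each coefficient $\kappa_t/\sqrt t$ by the larger number $\kappa_n\int_{t-1}^tr^{-1/2}dr$. The sum changes by at most
$$2\varphi(n)-\sum_{t\le n}\kappa_t/\sqrt t=o(\varphi(n)).$$
Now apply Lemma 10 with $\tau=n$, $u(r)=P_{\lceil r\rceil}$ and $f(r)=F^i_{\lceil r\rceil}$. It gives
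$$Z_i(n)+\kappa_n\sqrt{V_i(n)}\le(K^*+o(1))\varphi(n),$$
and Lemma 3 completes the proof. $\square$

### C. The Price in Expected Regret

Let $\mathcal F_0$ consist of the two constant experts $1$ and $0$. Let $a_N(b)$ be the least $a$ for which $(a,b)$ is $N$-admissible.

**Corollary 11** *Let $0\le b\le1$. Every predictor with $\beta(P,\mathcal F_0)\le b$ has $\alpha(P,\mathcal F_0)\ge(1-\sqrt b)^2$. Furthermore, for all $N\ge2$,*
$$1-2\sqrt b+b\le a_N(b)\le1-\tfrac12\sqrt b+b .$$

Thus an almost-sure constant below $1$ forces the worst-case expected regret to be at least a constant times $\sqrt{n\ln\ln n}$ for infinitely many $n$. A small reduction of the almost-sure constant costs a mean constant of the order of its square.

*Proof:* Take one node of duration $1$ with advice $(1,0)$. Let $(I,J)$ equal $(1,1)$ with probability $w$ and $(2,0)$ otherwise. Condition (4) reads
$$w(1-w)\le aw+b(1-w).\tag{17}$$
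Taking $w=\sqrt b$, or $w\downarrow0$ if $b=0$, shows that (17) fails for some $w$ whenever $a<(1-\sqrt b)^2$. The converse of Section 2.C applies to this tree with the class $\mathcal F_0$. This proves both lower bounds.

The upper bound at $b=0$ follows from $V\le\tau$. For $b>0$, put $\epsilon=\sqrt b/2\le1/2$. We claim that every node satisfies
$$\Pr(|d_v|>1-\epsilon\,|\,v)\le\epsilon .$$
By symmetry, assume $u_v\le1/2$. The event is then $\{f_v(I)>u_v+1-\epsilon\}$. It is empty unless $u_v<\epsilon$, and in that case Markov's inequality bounds its probability by $u_v/(u_v+1-\epsilon)\le\epsilon$.

Next, $d^2\le(1-\epsilon)^2+2\epsilon1\{|d|>1-\epsilon\}$. Concavity of the square root and $1-\epsilon\ge1/2$ give
$$\sqrt V\le(1-\epsilon)\sqrt\tau+2\epsilon\int_0^\tau\frac{1\{|d(t)|>1-\epsilon\}}{\sqrt t}\,dt .$$
By the claim, $E[J\sqrt V]\le(1-\epsilon)E[J\sqrt\tau]+4\epsilon^2E\sqrt\tau$. Since $4\epsilon^2=b$, the pair $(1-\epsilon+b,\,b)$ is admissible. $\square$

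## 4 Binary Valued and Real Valued Noise

### A. The Binary Symmetric Channel

For $0<p<1/2$ we have $z_t=(2y_t-1)/(1-2p)$ and $\sigma=\sigma_p=2\sqrt{p(1-p)}/(1-2p)$. By Theorem 1, the least number that can replace the right-hand side of (1), for all classes of $N$ experts, is
$$2\sqrt2\,K_N\,\frac{\sqrt{p(1-p)}}{1-2p}.$$
The factor $2\sqrt2K_N$ equals $\sqrt2$ for two experts. It is below $1.57$ for all $N$ and above $1.53$ for large $N$.

The predictor in equation (83) of [16] satisfies $Z_i(n)\le C\sqrt n$ for all observations, by equation (85) there. Lemma 3 gives it $\alpha\le1$ and $\beta\le0$ for every finite class. By Corollary 11, its almost-sure constant against $\mathcal F_0$ is exactly $1$.

### B. Twofold Universality

That predictor has an advantage that ours lack: it does not use $p$. The next result shows that its constant cannot be improved at any $p$ by a predictor that remains competitive as the noise vanishes.

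**Corollary 12** *Let $P$ be a predictor that does not depend on $p$, and let $\alpha_p$ denote $\alpha(P,\mathcal F_0)$ under the BSC with crossover probability $p$. If $\liminf_{p\downarrow0}\sigma_p\alpha_p=0$, then $\alpha_p\ge1$ for every $p\in(0,1/2)$. In particular, this holds whenever $\alpha_p$ stays bounded as $p\downarrow0$.*

*Proof:* Let $Y(n)=\max_i\sum_{t\le n}d_{i,t}(2y_t-1)$, which is a function of the observations alone. Under crossover probability $p'$, Lemma 3 gives, for every input,
$$\limsup_{n\to\infty}\frac{Y(n)}{\sqrt{2n\ln\ln n}}\le\sigma_{p'}(\alpha_{p'}+1)\qquad\text{a.s.}\tag{18}$$
For $p'<p$, the BSC with parameter $p$ is a cascade of another BSC followed by the one with parameter $p'$. Conditioning on the intermediate sequence shows that (18) also holds under $p$. Letting $p'\downarrow0$ along a suitable sequence, we obtain $Y(n)_+=o(\varphi(n))$ almost surely under $p$, for every input.

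Fix $a\in[0,1)$. Run the construction of Section 2.C with $b=0$, the class $\mathcal F_0$, and the tree of (17) with $0<w<1-a$. We have
$$R_i(n)\le\frac{Y(n)_+}{1-2p}-\sum_{t\le n}d_{i,t}\xi_t .$$
Given $x$ and the triples, the last sum has second moment at most $\sigma_p^2n$. With Lemma 5, it follows that $(X_j)_+\to0$ in probability. The $X_j$ are bounded in $L^2$, so the convergence also holds in mean. This is (13), and Proposition 7 gives $\alpha_p>a$. $\square$

### C. Additive Noise

Let $y_t=x_t+r_t$, where the $r_t$ are i.i.d. with a known law symmetric about zero. This channel is symmetric, so Theorems 1 and 2 apply whenever $\rho<1$. Gaussian noise is one such case.

If $Er_t^2<\infty$, then Cauchy–Schwarz gives
$$1=\Big(\int(2y-1)\ell\,d\nu\Big)^2\le\rho\,(1+4Er_t^2),$$
so $\sigma^2\le4Er_t^2$. For noise bounded by $B$, the predictor (16) therefore achieves $\limsup_nR(n)/\sqrt{n\ln\ln n}\le1.57B$. The corresponding bound in [16, Corollary 34] is $4\sqrt2(B+1)$, although that result also allows an unknown and varying noise law.

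## 5 Conclusion

For the absolute loss and symmetric memoryless noise, the almost-sure rate of Weissman and Merhav is the right one. The optimal constant factors into a term that depends on the channel and the stopping-time constant $K_N$. Attaining it requires giving up expected regret of order $\sqrt n$, and on the BSC no single predictor attains it for all noise levels. We have evaluated $K_N$ exactly only for $N=2$. For $N\ge3$ it is characterized by (3) and bounded by Theorem 9, and a closed form remains open.

## Appendix A

*Proof of Lemma 3:* By (2), $M_n=Z_i(n)-R_i(n)=\sum_{t\le n}d_{i,t}\xi_t$ is a zero-mean martingale with uniformly bounded increments. The sum of its conditional variances is $\langle M\rangle_n=\sigma^2V_i(n)$.

Such a martingale converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. On the complementary event, the martingale law of the iterated logarithm [8], [15] gives
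$$\limsup_{n\to\infty}\frac{|M_n|}{\sqrt{2\langle M\rangle_n\ln\ln\langle M\rangle_n}}\le1\qquad\text{a.s.}$$
Since $V_i(n)\le n$, the lemma follows in both cases. $\square$

*Proof of Lemma 4:* The lower bound in item 1 comes from a single node of duration zero. For the upper bound, use $\sqrt{A_I+V}\le\sqrt{A_I}+\sqrt V$, $\sqrt{\theta+\tau}\ge\sqrt\tau$ and (4).

For item 2, take trees for two laws $w'$ and $w''$. Attach them to a new root of duration zero, and choose between them with probabilities $q$ and $1-q$. The conditional laws at the old nodes are unchanged. The new tree has law $qw'+(1-q)w''$ for $(I,J)$, and its value is the same mixture of the two values.

For item 3, take any tree for $w$, and place above its root a new node with duration $h$ and advice $f$. This adds $h$ to $\tau$ and $h(f(I)-u)^2$ to $V$.

Item 4 follows from
$$\sqrt{A'_I+V}-\sqrt{A_I+V}\le\sqrt{A_I+V+r'}-\sqrt{A_I+V}\le\sqrt{r+r'}-\sqrt r.\qquad\square$$

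## Appendix B

*Proof of Lemma 5:* We have $t_j=O(T_{j-1})=O(T_j/j^2)$ and $n_j=t_j+\tau_jT_j+O(T_j^{1/4})$. For large $j$, also $T_{j-1}\le n_j\le2DT_j$, so $\kappa_{n_j}/\kappa_{T_j}\to1$ uniformly. This proves item 1.

Condition on all the triples. The pairs $(s_t,y_t)$ are then independent, both under $\Pr$ and under $Q_j$. Let $\bar s_t$ be the conditional mean of $s_t$. Over any interval of rounds determined by the triples, write
$$\sum d_{i,t}s_t=\sum d_{i,t}(s_t-\bar s_t)+\sum d_{i,t}\bar s_t .$$
The first sum is a martingale, and its second moment is at most the number of rounds. The second is bounded in absolute value by $\sum|\bar s_t|$, to which epoch $k$ contributes $O(\varepsilon_kT_k+T_k^{1/4})=O(\varphi(T_k))$. These bounds also hold given the rounds before the interval.

Applied to $(t_j,n_j]$, they prove item 3. Applied to $(0,t_j]$, they give
$$E\max_iR_i(t_j)^2=O\big(\varphi(T_{j-1})^2\big)=O\big(\varphi(T_j)^2/j^2\big).$$
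Since $\sum_jj^{-2}<\infty$, item 2 follows. $\square$

## Appendix C

*Proof of Lemma 10:* Put $c=0.7$, $V=\int_0^\tau d^2\,dt$ and $r=\sqrt{t/\tau}\in(0,1]$. For fixed $u$, the expression $rd^2+c\,d(2u-1)$ is convex in $f$, so it is largest at $f=0$ or $f=1$. At either endpoint, $d(2u-1)=|d|(1-2|d|)$. Hence
$$rd^2+c\,d(2u-1)\le\max_{e\ge0}\big[ce-(2c-r)e^2\big]=\frac{c^2}{4(2c-r)}.$$
Integrate against $dt/\sqrt t=2\sqrt\tau\,dr$ to obtain
$$\frac V{\sqrt\tau}+c\int_0^\tau\frac{d\,(2u-1)}{\sqrt t}\,dt\le\frac{c^2}2\ln\Big(\frac{2c}{2c-1}\Big)\sqrt\tau=(K^*)^2\sqrt\tau .$$
Divide by $2K^*$ and use $\sqrt V\le V/(2K^*\sqrt\tau)+K^*\sqrt\tau/2$. $\square$
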